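# Sharp Degree Thresholds and a Dichotomy for Pareto-Nash Equilibria in Random Games on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random multi-objective game with $n$ agents, $\alpha$ actions per agent, and $\beta$ Pareto-efficient responses to each adversary profile. Ismaili showed that it has about $\beta^n$ pure Pareto-Nash equilibria when everyone interacts with everyone. We study how far this abundance extends to $\Delta$-regular interaction graphs, for fixed $1<\beta<\alpha$. Firstly, degree $\log_\beta\ln n+O(\ln\ln\ln n)$ yields $\beta^{(1+o(1))n}$ equilibria with high probability on every regular graph, and cliques show that the leading term is optimal. Secondly, for regular graphs of logarithmic girth and degree above a constant, we prove a dichotomy in the number $s=\alpha-\beta$ of dominated responses. If $\alpha\le s(s+1)$, equilibria appear at degree $\log_\alpha\ln n+O(1)$. If $\alpha>s(s+1)$, a large constant degree already yields exponentially many. The dichotomy also holds on random regular graphs whose degree tends to infinity, however slowly.

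## 1 Introduction

An agent who weighs several objectives often has several undominated actions, which makes stability easier to reach. Ismaili [13, Theorem 2] quantified this effect. In a random normal-form game with $\beta$ efficient responses, the number $Z$ of pure Pareto-Nash equilibria satisfies
$$\mathbb P\big((1-\gamma)\beta^n\le Z\le(1+\gamma)\beta^n\big)\ \ge\ 1-\frac1{\gamma^2\beta^n}.$$
However, the running example of [13] and its largest experiments are random *graphical* games, where an agent sees only a few neighbors. On any graph the mean of $Z$ is still $\beta^n$. Yet one small group of agents with no stable profile is enough to make $Z=0$.

This paper addresses two questions. (1) How sparse can a regular graph be before numerous equilibria stop being guaranteed? (2) Does a typical graph behave like the worst one?

*Related literature on random games.* On the complete graph, many equilibria are known to arise with vector payoffs [19,13] and with ties [3]. Single-objective random graphical games are studied in [8,9,14]. Daskalakis, Dimakis and Mossel [8] prove a Poisson limit on graphs with vertex expansion of order $\ln n$. They also rule out equilibria at low degree by planting a small game that has none, and our Theorem 3 adapts that argument.

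The closest existence result that we know of is by Pradelski and Tarbush [18]. They treat pure $\varepsilon$-equilibria, where several responses are also acceptable, and they too require expansion of order $\ln n$. On regular graphs, our existence results need no expansion and only an exponentially smaller degree. We do not obtain limit laws, as these works do.

*Works related to worst-case existence and to our method.* A game where each agent rejects $s$ actions, depending on her neighbors, is a hat guessing strategy with $s$ guesses. Our Lemma 1 on trees belongs to that literature [7,6,16], and we claim no novelty for it. The case $s=1$ also appears in [1], for graphical games with many actions relative to the degree. Here the number of actions is fixed.

Our proofs combine a polymer expansion [15,10], a regrouping of its terms in the manner of Penrose [17], and Finner's inequality [12]. Solving small exceptional regions separately is an idea that goes back to Beck [4].

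Section 3 locates the threshold for the worst regular graph. Section 4 establishes the dichotomy on tree-like graphs. The proofs follow the references.

## 2 Preliminaries

The agents $N=\{1,\dots,n\}$ are the vertices of a simple graph $G$, and $\mathcal N(i)$ is the set of neighbors of $i$. Unless stated otherwise, $G$ is $\Delta$-regular with $\Delta\ge2$. Agent $i$ chooses an action $a^i\in[\alpha]=\{1,\dots,\alpha\}$. Her payoff vector depends on $a^i$ and on the local profile $\boldsymbol a^{\mathcal N(i)}$.

Given $\boldsymbol x\in[\alpha]^{\mathcal N(i)}$, let $S_i(\boldsymbol x)$ be the set of her actions whose payoffs are not Pareto-dominated by that of another action. Agent $i$ is *satisfied* at $\boldsymbol a$ if $a^i\in S_i(\boldsymbol a^{\mathcal N(i)})$. A *Pareto-Nash equilibrium* is a profile that satisfies everyone, and $Z$ is the number of these profiles.

Every nonempty set $S$ is an efficient set for two objectives: pay $(b,\alpha+1-b)$ for $b\in S$, and $(0,0)$ otherwise. We therefore draw the efficient sets directly.

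**Definition 1.** A *response law* is a distribution $\pi$ on the nonempty subsets of $[\alpha]$ that is invariant under permutations of $[\alpha]$. In the random game on $G$, all the sets $S_i(\boldsymbol x)$ are independent with law $\pi$. We write:

- $\beta$ for the mean size of the set, and $p=\beta/\alpha$;
- $s$ for the largest number of actions that the set omits with positive probability.

Throughout, $\pi$ is fixed and $1<\beta<\alpha$. Each action is efficient with probability $p$, so $\mathbb E[Z]=\alpha^np^n=\beta^n$. "With high probability" (w.h.p.) refers to $n\to\infty$, and $\Delta$ may depend on $n$.

The model of [13] is the uniform law on $\beta$-subsets, for which $s=\alpha-\beta$. Independent uniform payoffs on $d\ge2$ objectives give another response law, with $s=\alpha-1$. Best responses with ties and $\varepsilon$-best responses, under i.i.d. scalar payoffs, are also covered whenever $1<\beta<\alpha$.

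## 3 Numerous equilibria exist on sparse regular graphs

### 3.1 A guarantee for every regular graph

**Theorem 1.** *For every $\Delta$-regular graph and every $0<\gamma\le 1/(4\Delta^6)$,*
$$\mathbb P\Big((1-\gamma)^n\beta^n\le Z\le(1+\gamma)^n\beta^n\Big)\ \ge\ 1-15\,n\exp\left(-\frac{\gamma^2\beta^\Delta}{6000\,\alpha\Delta}\right).$$

Take $\gamma=1/(4\Delta^6)$. The fraction in the exponent becomes $\beta^\Delta/(96000\,\alpha\Delta^{13})$, which is increasing for large $\Delta$. At the degree stated next, it is of order $\ln n\cdot\ln\ln n$. This proves the following.

**Corollary 1.** *On any $\Delta$-regular graphs with $\Delta\ge\log_\beta\ln n+14\log_\beta\ln\ln n$, w.h.p. $Z=\beta^{(1+o(1))n}$.*

The Chebyshev argument of [13] cannot reach this range. The variance of $Z/\beta^n$ diverges whenever $n\alpha^{-2\Delta}\to\infty$ (Remark 1 in Section 6).

### 3.2 Limits of this guarantee

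**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $k_0$ such that the following holds for all $k\ge k_0$.*

1. *On the complete graph with $k$ agents, $\mathbb P(Z=0)\ge\exp(-(1+\varepsilon)\beta^k)$.*
2. *If $\Delta=k-1$, $n\Delta$ is even and $\beta^{\Delta+1}\le(1-\varepsilon)\ln n$, then there is a $\Delta$-regular graph on $n$ vertices on which w.h.p. $Z=0$.*

Hence the degree from which equilibria are guaranteed on all regular graphs is $\log_\beta\ln n+O(\ln\ln\ln n)$. Furthermore, regularity cannot be replaced by a lower bound on the degrees.

**Proposition 1.** *There are arbitrarily large irregular graphs with minimum degree $\Omega(n)$ on which $\mathbb P(Z>0)\le e^{-\Omega(n)}$.*

## 4 A dichotomy on tree-like graphs

The graphs behind Theorem 2 consist almost entirely of cliques. Most sparse regular graphs look locally like trees, so we first ask whether a tree can carry a game without equilibrium.

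### 4.1 Games on trees

**Lemma 1** (see [7,6,16]). *If $\alpha>s(s+1)$, every game on a forest whose efficient sets omit at most $s$ actions has an equilibrium. If $\alpha\le s(s+1)$, the star with $\binom{\alpha}{s+1}$ leaves carries a game without equilibrium whose efficient sets all omit exactly $s$ actions.*

In the second case, the star gives a lower bound on every regular graph.

**Theorem 3.** *Assume $\alpha\le s(s+1)$. There is a constant $C=C(\pi)$ such that, on any $\Delta$-regular graphs with $\binom{\alpha}{s+1}\le\Delta\le\log_\alpha\ln n-C$, w.h.p. $Z=0$.*

### 4.2 From trees to graphs with few short cycles

Solving every small subtree does not in itself solve the whole game. The next theorem supplies this step for random games: up to a negligible error, failure can be charged to cycles and to trees.

**Theorem 4.** *There is a $\Delta_0=\Delta_0(\alpha,\beta)$ such that the following holds. Let $G$ be $\Delta$-regular with $\Delta\ge\Delta_0$, and let $c_\ell$ be its number of cycles of length $\ell$. Then*
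$$\mathbb P\Big(Z<(1-1/\Delta)^n\beta^n\Big)\ \le\ \sum_{\ell\ge3}c_\ell\exp\big(-\ell\,\beta^{\Delta/2}\big)\ +\ e^{-n}\ +\ \tau,$$
*where $\tau=0$ if $\alpha>s(s+1)$, and $\tau=n\Delta\alpha^2(1-p)^{\alpha^{\Delta-1}}$ otherwise.*

We take $\Delta_0$ large enough that $\Delta_0\ge2^\alpha$, that $(1-1/\Delta_0)\beta>1$, and that $\beta^{\Delta/2}\ge3\ln\Delta$ for all $\Delta\ge\Delta_0$.

**Corollary 2 (Dichotomy).** *Let $G$ be one of the following:*

- *(a) a $\Delta$-regular graph with $\Delta\ge\Delta_0$ and girth at least $3\beta^{-\Delta/2}\ln n$;*
- *(b) a uniformly random $\Delta$-regular graph, with $\Delta\to\infty$.*

*If $\alpha>s(s+1)$, then w.h.p. $Z\ge(1-1/\Delta)^n\beta^n$.*

*If $\alpha\le s(s+1)$, the same holds when $\Delta\ge\log_\alpha\ln n+2$, whereas w.h.p. $Z=0$ when $\Delta\le\log_\alpha\ln n-C$.*

Girth $\log_\Delta n$ is enough for (a), and for each fixed $\Delta\ge\Delta_0$ there are arbitrarily large such graphs [11]. The table gives the leading term of the required degree in three examples.

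| Response law | $\mathbb E[Z]$ | Worst regular graph | Graphs of type (a) |
|---|---|---|---|
| 2 efficient responses out of 3 | $2^n$ | $\log_2\ln n$ | constant |
| 2 efficient responses out of 4 | $2^n$ | $\log_2\ln n$ | $\log_4\ln n$ |
| 2 actions, 2 independent uniform objectives | $(3/2)^n$ | $\log_{3/2}\ln n$ | $\log_2\ln n$ |

The bound of [13] is identical for the first two laws. Yet on the same graph of type (a) with constant degree, w.h.p. the first gives exponentially many equilibria and the second gives none.

Independent uniform payoffs always fall in the case $\alpha\le s(s+1)$. On tree-like graphs, their threshold is therefore $\log_\alpha\ln n+O(1)$ for every fixed number $d\ge2$ of objectives.

## 5 Conclusion: discussion and prospects

On the worst regular graph, the degree needed for Pareto-Nash equilibria is set by the mean number of efficient responses. On tree-like graphs, it is set by the number of actions and by the smallest possible number of efficient responses.

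Three questions remain open. Theorem 2 and Corollary 1 are $O(\ln\ln\ln n)$ apart, and we do not know whether $\beta^{\Delta+1}\ge(1+\varepsilon)\ln n$ is sufficient. The constant $\Delta_0$ is large, and Corollary 2 does not cover smaller degrees. Finally, our proofs count equilibria but give no efficient way to find one.

## References

1. Ahunbay, M.Ş., Goldberg, P.W., Lock, E., Mertikopoulos, P., Pradelski, B.S.R., Tarbush, B.: Avoiding the worst: the computational complexity of not worst-responding. arXiv:2602.10966 (2026)
2. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
3. Amiet, B., Collevecchio, A., Scarsini, M., Zhong, Z.: Pure Nash equilibria and best-response dynamics in random games. Math. Oper. Res. 46 (2021)
4. Beck, J.: An algorithmic approach to the Lovász local lemma I. Random Struct. Algorithms 2 (1991)
5. Bollobás, B.: A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. Eur. J. Comb. 1 (1980)
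6. Bosek, B., Dudek, A., Farnik, M., Grytczuk, J., Mazur, P.: Hat chromatic number of graphs. Discrete Math. 344 (2021)
7. Butler, S., Hajiaghayi, M.T., Kleinberg, R.D., Leighton, T.: Hat guessing games. SIAM J. Discrete Math. 22 (2008)
8. Daskalakis, C., Dimakis, A.G., Mossel, E.: Connectivity and equilibrium in random games. Ann. Appl. Probab. 21 (2011)
9. Dilkina, B., Gomes, C.P., Sabharwal, A.: The impact of network topology on pure Nash equilibria in graphical games. AAAI (2007)
10. Dobrushin, R.L.: Estimates of semi-invariants for the Ising model at low temperatures. Amer. Math. Soc. Transl. Ser. 2, 177 (1996)
11. Erdős, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle-Wittenberg 12 (1963)
12. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20 (1992)
13. Ismaili, A.: On existence, mixtures, computation and efficiency in multi-objective games. arXiv:1809.04979 (2018)
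14. Ismaili, A., Bampis, E., Maudet, N., Perny, P.: How the number of strategies impacts the likelihood of equilibria in random graphical games. AAMAS (2014)
15. Kotecký, R., Preiss, D.: Cluster expansion for abstract polymer models. Commun. Math. Phys. 103 (1986)
16. Latyshev, A., Kokhas, K.: Hat guessing number of planar graphs is at least 22. Discrete Math. (2024)
17. Penrose, O.: Convergence of fugacity expansions for classical systems. In: Statistical Mechanics: Foundations and Applications. Benjamin (1967)
18. Pradelski, B.S.R., Tarbush, B.: On the existence of pure epsilon-equilibria. arXiv:2502.07585 (2025)
19. Stanford, W.: On the distribution of pure strategy equilibria in finite games with vector payoffs. Math. Soc. Sci. 33 (1997)

## 6 Proof of Theorem 1

We expand $Z/\beta^n$ into local terms, show that it is controlled when all these terms are small, and bound each term by a high moment. We use three standard facts.

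- A ball of radius $\rho\ge1$ in $G$ has at most $1+\Delta^\rho$ vertices.
- In a graph of maximum degree at most $M$, at most $(4M)^{m-1}$ connected sets of size $m$ contain a given vertex. Indeed, a rooted spanning tree has at most $4^{m-1}$ plane shapes, and each non-root vertex has at most $M$ images.
- *Finner's inequality* [12]. Let $f_j\ge0$ be functions of independent random variables, such that each variable is read by at most $\Delta$ functions. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^\Delta)^{1/\Delta}$.

For later use in Theorem 4, we allow some actions to be frozen.

**Definition 2.** A *restriction* is a triple $R=(V,X,\sigma)$, with $V,X\subseteq N$ and $\sigma\in[\alpha]^X$, such that every agent of $V$ has at most one neighbor in $X$. We write $\langle\cdot\rangle$ for the average over a uniform profile that agrees with $\sigma$ on $X$. From now on, $\mathbb E$ and $\mathbb P$ refer to the random game.

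Let $w_j(\boldsymbol a)=1/p$ if $j$ is satisfied at $\boldsymbol a$, and $w_j(\boldsymbol a)=0$ otherwise. Let $\xi_j=w_j-1$, so that $\mathbb E[\xi_j(\boldsymbol a)]=0$ for every $\boldsymbol a$. For the trivial restriction, with $V=N$ and $X=\emptyset$, we have $Z/\beta^n=\langle\prod_jw_j\rangle$.

A set of agents is *scattered* if its members are at pairwise distance at least $3$. A nonempty set is *linked* if it is connected in the auxiliary graph that joins agents at distance at most $6$. This graph has maximum degree at most $M:=\Delta^6$. Let $F^+$ denote the set of agents within distance $6$ of $F$, including $F$.

For scattered $F\subseteq V$, define
$$D(F)=\{j\in V\setminus F\mid \exists i\in F:\ i<j,\ \operatorname{dist}(i,j)\le2\},$$
$$z_R(F)=\Big\langle\prod_{i\in F}\xi_i\prod_{j\in D(F)}w_j\Big\rangle .$$
Set $z_R(F)=0$ if $F$ is not scattered. Note that $z_R(\emptyset)=1$.

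**Lemma 2.** *We have $\langle\prod_{j\in V}w_j\rangle=\sum_{F\subseteq V}z_R(F)$. Moreover, $z_R(F\cup F')=z_R(F)z_R(F')$ whenever $\operatorname{dist}(F,F')\ge7$.*

*Proof.* Expand $\prod_{j\in V}w_j=\sum_{U\subseteq V}\prod_{j\in U}\xi_j$. Scan each $U$ in increasing order, and keep an agent if she is at distance at least $3$ from all those already kept. The result is a given scattered set $F$ if and only if $F\subseteq U\subseteq F\cup D(F)$. The sum over these $U$ is $\prod_{i\in F}\xi_i\prod_{j\in D(F)}(1+\xi_j)$, which gives the identity.

If $\operatorname{dist}(F,F')\ge7$, then $F\cup F'$ is scattered exactly when both parts are. In that case $D(F\cup F')$ is the disjoint union of $D(F)$ and $D(F')$. The two integrands read only actions within distance $3$ of $F$ and of $F'$ respectively, so they are independent. ∎

**Lemma 3.** *Let $0<\eta\le1/(16M)$. If $|z_R(F)|\le\eta^{|F|}$ for every linked $F\subseteq V$, then*
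$$(1-4\eta)^{n}\le\Big\langle\prod_{j\in V}w_j\Big\rangle\le(1+4\eta)^{n}.$$

*Proof.* Keep $R$ fixed, and let $\Xi(W)=\sum_{F\subseteq W}z_R(F)$ for $W\subseteq V$. Then $\Xi(\emptyset)=1$. We prove by induction on $|W|$ that $\Xi(W)>0$ and that, for all $v\in W$,
$$\left|\frac{\Xi(W)}{\Xi(W\setminus v)}-1\right|\le4\eta .$$
Separating the linked component of $v$ and using Lemma 2 gives
$$\Xi(W)-\Xi(W\setminus v)=\sum_{\substack{F\subseteq W\text{ linked}\\ v\in F}}z_R(F)\,\Xi(W\setminus F^+).$$
We have $|F^+|\le(M+1)|F|$ and $(1-4\eta)^{M+1}\ge1/2$. The induction hypothesis thus gives $0<\Xi(W\setminus F^+)\le2^{|F|}\,\Xi(W\setminus v)$. The relative difference is therefore at most
$$\sum_{m\ge1}(4M)^{m-1}(2\eta)^m=\frac{2\eta}{1-8M\eta}\le4\eta .$$
This completes the induction. Adding the agents of $V$ one by one proves the lemma. ∎

The next estimate is where the quantity $\beta^\Delta$ arises.

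**Lemma 4.** *Let $r\ge2$ be even and assume that $y:=\alpha\Delta r\beta^{-\Delta}<1$. For every fixed restriction $R$ and nonempty $F\subseteq V$,*
$$\mathbb E\big[z_R(F)^r\big]\le(49\,y)^{r|F|/2}.$$

*Proof.* We may assume that $F$ is scattered. Let $J=F\cup D(F)$, so that $|J|\le(\Delta^2+1)|F|$. Write $z_R(F)^r$ as an average over $r$ independent profiles $\boldsymbol a_1,\dots,\boldsymbol a_r$, still denoted by $\langle\cdot\rangle$.

Let $\kappa_{t,j}=1$ if $\boldsymbol a_t$ agrees on $\mathcal N(j)$ with one of $\boldsymbol a_1,\dots,\boldsymbol a_{t-1}$, and $\kappa_{t,j}=0$ otherwise. Let $\kappa_j=\sum_t\kappa_{t,j}$. Each $j\in J$ has at least $\Delta-1$ unfrozen neighbors. So, given the earlier profiles, $\kappa_{t,j}=1$ has probability at most
$$q:=r\alpha^{1-\Delta}.$$

*(1) Averaging over the game.* Fix the profiles and an agent $j$. Group the indices $t$ according to the restriction of $\boldsymbol a_t$ to $\mathcal N(j)$. There are $r-\kappa_j$ groups, and different groups read independent efficient sets.

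Over a group of size $m$, the product of the $w_j(\boldsymbol a_t)$ has mean at most $p^{-(m-1)}$. The product of the $\xi_j(\boldsymbol a_t)$ has mean zero if $m=1$. If $m\ge2$, its mean is at most $p^{-(m-1)}$ in absolute value, by Cauchy–Schwarz, since $|\xi_j|\le1/p$ and $\mathbb E[\xi_j^2]\le1/p$.

If no group is a singleton, then $\kappa_j\ge r/2$. Different agents have independent efficient sets, so
$$\mathbb E\big[z_R(F)^r\big]\le\langle Q\,\mathbf 1_{\mathcal A}\rangle,\qquad Q=\prod_{j\in J}p^{-\kappa_j},\qquad \mathcal A=\{\forall i\in F:\ \kappa_i\ge r/2\}.$$

*(2) The event $\mathcal A$.* By a union bound over sets of $r/2$ indices, $\kappa_i\ge r/2$ has probability at most $2^rq^{r/2}$. The sets $\mathcal N(i)$ for $i\in F$ are disjoint, so these events are independent. Hence
$$\langle\mathbf 1_{\mathcal A}\rangle\le(4q)^{r|F|/2}.$$

*(3) The factor $Q$.* We have $\Delta q=y\,p^\Delta<p^\Delta<1$. So there is a $\theta\in(0,1)$ with
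$$(\Delta q)^{1-\theta}=p^\Delta,\qquad\text{and then}\qquad(\Delta q)^\theta=y.$$
Condition on $\boldsymbol a_1,\dots,\boldsymbol a_{t-1}$. The function $f_j=p^{-\kappa_{t,j}/(1-\theta)}$ reads $\boldsymbol a_t$ only on $\mathcal N(j)$, so each coordinate is read by at most $\Delta$ of these functions. The conditional mean of $f_j^\Delta$ is at most
$$1+q\,p^{-\Delta/(1-\theta)}=1+1/\Delta .$$
By Finner's inequality, the conditional mean of $\prod_{j\in J}f_j$ is at most $e^{|J|/\Delta^2}\le e^{5|F|/4}$. Applying this for $t=r,r-1,\dots,1$ gives
$$\big\langle Q^{1/(1-\theta)}\big\rangle\le e^{5r|F|/4}.$$

*(4) Conclusion.* By Hölder's inequality and $(4q)^\theta\le4y$,
$$\langle Q\,\mathbf 1_{\mathcal A}\rangle\le\big\langle Q^{1/(1-\theta)}\big\rangle^{1-\theta}\langle\mathbf 1_{\mathcal A}\rangle^\theta\le\big(4e^{5/2}y\big)^{r|F|/2}.$$
Finally, $4e^{5/2}<49$. ∎

Given $0<\eta\le1/(16M)$, let $r(\eta)$ be the largest even integer not exceeding $\eta^2\beta^\Delta/(375\,\alpha\Delta)$. If $r=r(\eta)\ge2$, then Lemma 4 applies with $y\le\eta^2/375$. Markov's inequality gives
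$$\mathbb P\big(|z_R(F)|>\eta^{|F|}\big)\le(49/375)^{r|F|/2}\le e^{-r|F|}.\tag{1}$$

To prove Theorem 1, take the trivial restriction, $\eta=\gamma/4$ and $r=r(\eta)$. Let $r_0=\gamma^2\beta^\Delta/(6000\,\alpha\Delta)$, so that $r>r_0-2$. We may assume that $15ne^{-r_0}<1$. Then $r\ge2$ and $ne^{-r}<e^2/15<1/2$.

There are at most $n^m$ sets of size $m$. By (1), the hypothesis of Lemma 3 fails with probability at most
$$\sum_{m\ge1}n^me^{-rm}\le2ne^{-r}\le15\,ne^{-r_0}.$$
Lemma 3 then gives the theorem. ∎

**Remark 1.** In $Z/\beta^n=\sum_U\langle\prod_{j\in U}\xi_j\rangle$, the terms are orthogonal. For an edge $U=\{i,j\}$, the term has second moment $(1/p-1)^2\alpha^{-|\mathcal N(i)\cup\mathcal N(j)|}$. Hence $\operatorname{Var}(Z/\beta^n)\ge(1/p-1)^2\,n\,\alpha^{-2\Delta}$.

## 7 Proofs of Theorem 2 and Proposition 1

We use the local lemma in the following form [2, Lemma 5.1.1]. Suppose that each of $m$ events is mutually independent of all but at most $D$ of the others, and has probability at most $x(1-x)^D$ for some $x\in(0,1)$. Then none of them occurs with probability at least $(1-x)^m$.

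*Theorem 2, part 1.* Each of the $\alpha^k$ profiles is an equilibrium with probability $p^k$. This event reads $k$ efficient sets, which are shared only with profiles that differ in a single coordinate. We may thus take $D=k\alpha$.

Let $x=(1+\varepsilon/2)p^k$. Since $k\alpha x\to0$, we have $x(1-x)^{k\alpha}\ge p^k$ for large $k$. Hence, for large $k$,
$$\mathbb P(Z=0)\ge(1-x)^{\alpha^k}\ge\exp\big(-(1+\varepsilon)\beta^k\big).$$

*Theorem 2, part 2.* Take $\lfloor n/k\rfloor-1$ disjoint $k$-cliques. The number $n'$ of remaining vertices is at least $k$, and $n'\Delta$ is even, so these vertices carry a $\Delta$-regular graph.

By part 1, each clique independently has no equilibrium with probability at least $n^{-1+\varepsilon^2}$. Since $k=O(\ln\ln n)$,
$$\mathbb P(Z>0)\le\exp\big(-(n/k-2)\,n^{-1+\varepsilon^2}\big)\to0.\qquad∎$$

*Proposition 1.* By part 1, fix $k$ such that the complete $k$-agent game has no equilibrium with some probability $\delta>0$. Take $m$ disjoint $k$-cliques, and add $h=\lfloor\delta m/(2\ln\alpha)\rfloor$ agents adjacent to everyone. The minimum degree is at least $h=\Omega(n)$.

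For each profile of the added agents, the cliques play independent complete games. Hence $\mathbb P(Z>0)\le\alpha^h(1-\delta)^m\le e^{-\delta m/2}$. ∎

## 8 Proofs of Lemma 1 and Theorem 3

*Lemma 1, case $\alpha>s(s+1)$.* We prove the following by induction on a rooted tree: for every set $Y$ of $s+1$ actions, some equilibrium has the root's action in $Y$.

Consider a child of the root, and freeze the root at some $b\in Y$. By induction, all but at most $s$ actions of the child extend to an equilibrium of her subtree. Since $s(s+1)<\alpha$, one of her actions extends for every $b\in Y$. Give each child such an action.

Against these actions, the root's efficient set omits at most $s$ actions, so it contains some $b\in Y$. Let the root play $b$, and extend to the subtrees. The same argument covers a root with no children.

*Lemma 1, case $\alpha\le s(s+1)$.* Index the leaves by the $(s+1)$-subsets $Y$ of $[\alpha]$. For each $Y$, choose $s$-sets $I_{Y,b}$, for $b\in[\alpha]$, such that $\bigcup_{b\in Y}I_{Y,b}=[\alpha]$. When the center plays $b$, the efficient set of leaf $Y$ is the complement of $I_{Y,b}$.

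Given a profile $\boldsymbol x$ of the leaves, let $H(\boldsymbol x)$ be the set of actions of the center at which all leaves are satisfied. This set contains no $Y$, because leaf $Y$ is unsatisfied for some $b\in Y$. Thus $|H(\boldsymbol x)|\le s$.

Let the center's efficient set at $\boldsymbol x$ be the complement of an $s$-set containing $H(\boldsymbol x)$. Then no profile satisfies everyone. ∎

*Theorem 3.* Let $L=\binom\alpha{s+1}$, and let $\pi_0>0$ be the probability of one given efficient set of size $\alpha-s$. A maximal scattered set has at least $n/(\Delta^2+1)$ members. Since $\Delta\ge L$, they are the centers of vertex-disjoint stars with $L$ leaves.

Independently, with probability $\pi_0^{(L+1)\alpha^\Delta}$, the agents of such a star have exactly the efficient sets of Lemma 1, whatever their other neighbors play. This forces $Z=0$.

For a suitable constant $C$, this probability is at least $n^{-1/2}$ whenever $\Delta\le\log_\alpha\ln n-C$. Then $\mathbb P(Z>0)\le\exp(-\sqrt n/(\Delta^2+1))\to0$. ∎

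## 9 Proof of Theorem 4

At constant degree, some terms $z_R(F)$ will be large. We enclose the responsible agents in a forest, satisfy that forest directly, and apply Lemma 3 to everyone else.

Let $\eta=1/(16M)$ and $r=r(\eta)$, so that
$$r\ge\frac{\beta^\Delta}{96000\,\alpha\Delta^{13}}-2.$$
Every inequality below that requires large $\Delta$ does so only in terms of $\alpha$ and $\beta$.

**(1) Bad sets are rare.** Call a linked set $F$ *bad* if $|z_R(F)|>\eta^{|F|}$ for *some* restriction $R=(V,X,\sigma)$ with $F\subseteq V$.

The term $z_R(F)$ depends on $R$ only through $V$, $X$ and $\sigma$ within distance $3$ of $F$. This leaves at most $(2\alpha+2)^{(\Delta^3+1)|F|}$ cases. By inequality (1) and a union bound, for large $\Delta$,
$$\mathbb P(F\text{ is bad})\le e^{-r|F|/2}.$$
This event reads only the efficient sets of agents within distance $2$ of $F$.

Call a set *flawed* if all its linked components are bad. These components are at pairwise distance at least $7$, so by independence every fixed set $U$ satisfies
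$$\mathbb P(U\text{ is flawed})\le e^{-r|U|/2}.\tag{2}$$

**(2) Enclosing the bad sets.** Choose a maximal family of bad sets at pairwise distance at least $7$. Let $T$ be its union, and let $B_0=T^+$. By maximality, every bad set meets $B_0$.

Write $\mathcal N[B]$ for $B$ together with its neighbors. Start from $B=B_0$, and repeat the following step for as long as it applies and $G[B]$ is a forest:

> If some $j\notin B$ has two distinct neighbors $u,u'\in\mathcal N[B]$, add $j$, $u$ and $u'$ to $B$.

We claim that every component $K$ of the final graph $G[B]$ satisfies
$$K\cap T\text{ is flawed}\qquad\text{and}\qquad|K|\le8M\,|K\cap T|.\tag{3}$$

Each step adds at most three vertices, all to one component. Each of $u,u'$ lies in or is adjacent to an existing component. So the step either merges two components or creates a cycle, and a step that creates a cycle is the last one. If $K$ contains $c$ components of $G[B_0]$, then at most $c$ steps have contributed to it. Hence
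$$|K|\le|K\cap B_0|+3c\le4|K\cap B_0|.$$

For each member $F$ of the family, $F^+$ is connected in $G$. Therefore $K\cap T$ is a union of members of the family, and so it is flawed. Also $K\cap B_0=(K\cap T)^+$, which has at most $2M|K\cap T|$ vertices. This proves (3).

**(3) The set $B$ is usually a small forest.** Fix a cycle of length $\ell$ in $G$ and one of its vertices. Suppose that $G[B]$ contains the cycle. By (3), that vertex lies in a connected set of some size $m\ge\ell$ that has a flawed subset of size at least $m/(8M)$. By (2), for large $\Delta$, this has probability at most
$$\sum_{m\ge\ell}(4\Delta)^m\,2^m\,e^{-rm/(16M)}\le\exp\big(-\ell\beta^{\Delta/2}\big).$$
Since $T$ is flawed, (2) also gives, for large $\Delta$,
$$\mathbb P\big(|T|\ge n/\Delta^9\big)\le2^ne^{-rn/(2\Delta^9)}\le e^{-n}.$$

These events account for the first two terms of the theorem. Assume that none of them occurs, and let $X=\mathcal N[B]$. Then:

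- $G[B]$ is a forest;
- every $j\notin B$ has at most one neighbor in $X$, because the process has stopped;
- $|X|\le(\Delta+1)\,8M\,|T|\le16n/\Delta^2$.

**(4) Satisfying the agents of $B$.** We look for $\sigma\in[\alpha]^X$ that satisfies every agent of $B$. If $\alpha>s(s+1)$, fix the actions on $X\setminus B$ arbitrarily and apply Lemma 1 to $G[B]$.

Otherwise, call the game *flexible* if, for every agent $i$, neighbor $j$ and actions $b,b'$, some local profile $\boldsymbol x$ with $x^j=b'$ has $b\in S_i(\boldsymbol x)$. There are $\alpha^{\Delta-1}$ independent candidates for $\boldsymbol x$. So flexibility fails with probability at most $n\Delta\alpha^2(1-p)^{\alpha^{\Delta-1}}=\tau$.

Assume that the game is flexible. Each vertex of $X\setminus B$ has exactly one neighbor in $B$, so the edges that meet $B$ form a forest on $X$. Root each of its trees in $B$, give the root any action, and proceed downwards. When we reach $i\in B$, her action is assigned, and her only assigned neighbor is her parent, if she has one. By flexibility, we can choose the actions of her children so that she is satisfied. This defines $\sigma$.

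**(5) Satisfying everyone else.** The triple $R=(N\setminus B,X,\sigma)$ is a restriction. Every bad set meets $B$, so no linked subset of $N\setminus B$ is bad. Although $R$ depends on the game, badness was defined over all restrictions, so the hypothesis of Lemma 3 holds for $R$.

Every extension of $\sigma$ satisfies the agents of $B$. Hence, for large $\Delta$,
$$Z\ \ge\ \alpha^{n-|X|}\,p^{\,n-|B|}\Big\langle\prod_{j\notin B}w_j\Big\rangle\ \ge\ \beta^n\,\alpha^{-16n/\Delta^2}(1-4\eta)^n\ \ge\ (1-1/\Delta)^n\beta^n.\qquad∎$$

## 10 Proof of Corollary 2

Let $\lambda=\beta^{\Delta/2}$ and $\Sigma=\sum_\ell c_\ell e^{-\lambda\ell}$. Recall that $\lambda\ge3\ln\Delta$. We first show that $\Sigma$ vanishes.

*Case (a).* Let $g\ge3\ln n/\lambda$ be the girth. Since $c_\ell\le n\Delta^\ell$,
$$\Sigma\le n\sum_{\ell\ge g}e^{-\lambda\ell/2}\le2ne^{-\lambda g/2}\le2n^{-1/2}.$$

*Case (b).* If $\lambda\ge\ln n$, every $\Delta$-regular graph falls under (a). Otherwise $\Delta=O(\ln\ln n)$. In the configuration model, the expected number of cycles of length $\ell$ is
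$$\frac1{2\ell}\prod_{i=0}^{\ell-1}\frac{(n-i)\Delta(\Delta-1)}{n\Delta-2i-1}\ \le\ \Delta^\ell .$$
In this range of degrees, the model gives a simple graph with probability $(1+o(1))e^{-(\Delta^2-1)/4}$, and it is uniform conditionally on that event [5]. So for large $n$, the mean of $\Sigma$ over a uniform regular graph is at most
$$e^{\Delta^2}\sum_{\ell\ge3}e^{-\lambda\ell/2}\le2e^{\Delta^2-3\lambda/2}\to0.$$

If $\alpha>s(s+1)$, Theorem 4 now gives the result.

Suppose that $\alpha\le s(s+1)$ and $\Delta\ge\log_\alpha\ln n+2$. Then $n\le\exp(\alpha^{\Delta-2})$, and therefore
$$\tau\le n\Delta\alpha^2\exp\big(-\beta\alpha^{\Delta-2}\big)\le\Delta\alpha^2\exp\big(-(\beta-1)\alpha^{\Delta-2}\big)\to0.$$
Theorem 4 applies again. Finally, nonexistence for $\Delta\le\log_\alpha\ln n-C$ follows from Theorem 3, since $\Delta\ge\Delta_0\ge\binom\alpha{s+1}$. ∎
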